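# The Price of Budget Balance for Profit Maximization in Multilateral Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much money an intermediary must be prepared to lose in order to learn profit-maximizing prices for $d$ buyers and sellers, when a trade needs everyone's consent and only its occurrence is observed. Without a budget constraint, the known regret bounds are $\widetilde O(\sqrt{K^dT})$ for marginal supports of size $K$ and $\widetilde O(T^{3/4})$ in general. We show that budget balance, weak or global, adds a term $T^{(d-2)/(d-1)}$ to these bounds, and that this term is unavoidable. With five or more agents, the minimax regret is therefore $\widetilde\Theta(T^{(d-2)/(d-1)})$ for every $K$: one unknown valuation profile is as hard as an arbitrary distribution. We also determine the added regret for every initial capital and support size and, for arbitrary distributions, for every cap on total subsidies. These two trade-offs have different exponents.

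## 1 Introduction

We study repeated multilateral trade from the viewpoint of a profit-seeking intermediary with limited funds. In each of $T$ rounds, it names a price for each of $d$ agents, some buying and some selling. The transaction goes through if nobody objects, and the intermediary learns nothing else.

Recent work shows that this problem is learnable at rates whose exponent does not grow with $d$. Bacchiocchi, Castiglioni, Lunghi and Marchesi (2026) prove regret $\widetilde O(\sqrt{K^dT})$ when each agent has at most $K$ possible valuations, all unknown. Castiglioni, Lunghi and Marchesi (2026a) prove $\widetilde O(T^{3/4})$ for arbitrary distributions. Both algorithms post prices at which the sellers receive more than the buyers pay. The first samples every cell at its upper corner, so it begins by paying each seller the maximum and charging the buyers nothing.

In this work, we ask whether such losses are necessary, and how much capital they require. Budget balance looks harmless here, since optimal prices never lose money. In bilateral trade, the optimal rate is indeed attained without deficits (Brüstle et al., 2026). We show that the support-dependent bound survives budget balance with up to three agents, and fails from four agents on.

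### 1.1 Our Contributions

We consider fixed $d$, with at least one buyer and one seller. The table gives the term that each budget rule adds to the unconstrained regret bounds. Every entry is a lower bound on the regret and is attained up to logarithmic factors.

| Budget rule | Added regret |
|---|---|
| Weak or global budget balance, any $K$ | $T^{\frac{d-2}{d-1}}$ |
| Initial capital $W$, any $K$ | $\min\Big\{T^{\frac{d-2}{d-1}},\ (T/W)^{\frac{d-2}{d}},\ \big(K/\min\{W,1\}\big)^{d-2}\Big\}$ |
| Total subsidies at most $W$, $K=\infty$ | $\min\Big\{T^{\frac{d-2}{d-1}},\ (T^{d-1}/W^d)^{\frac{d-2}{d^2-2d+2}}\Big\}$ |

**Budget Balance Erases Support Dependence.** For $d\ge5$, the first entry is at least $T^{3/4}$. It is therefore the minimax rate for every $K$, including $K=1$ and $K=\infty$. To our knowledge, no tight rate for this objective was known for arbitrary distributions and more than two agents.

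**Capital Is Worth More Than Subsidies.** One unit of capital restores the bound $\widetilde O(\sqrt{K^dT})$ in every dimension. For arbitrary distributions, it matters whether earnings may be reinvested. With ten agents, the minimax regret is $\widetilde\Theta(T^{8/9})$ under budget balance, $\widetilde\Theta(T^{36/41})$ with one unit of subsidies, and $\widetilde\Theta(T^{4/5})$ with one unit of capital.

**Hedged Search and Two Reductions.** Our algorithm first searches near the hyperplane of break-even prices, pairing each loss-making query with profitable ones that offset its cost. It then hands control to an arbitrary unconstrained algorithm. That algorithm is either financed out of earnings or simulated using profitable prices only.

**What Remains Open.** The unconstrained rate for $d\ge3$ and large $K$ is unknown, and our reductions do not need it. For a positive subsidy cap and finite $K$, our bounds do not match in general.

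### 1.2 Related Work

The closest work is by Cosson et al. (2026). For one buyer and one seller with fixed valuations, they find a trade at constant regret by a budget-balanced dyadic search along the diagonal. Our search extends this idea to many agents and random valuations. They also use a cap on total subsidies, and ask for the trade-off between budget and regret in their contextual bilateral model.

For bilateral profit with arbitrary distributions, Castiglioni, Lunghi and Marchesi (2026b) and Brüstle et al. (2026) obtain the optimal rate $\widetilde\Theta(T^{2/3})$.

Budget constraints have mostly been studied for gains from trade. Cesa-Bianchi et al. (2021) use needle-in-a-haystack instances, which are the starting point of our lower bounds. Bernasconi et al. (2024) introduce global budget balance and the idea of earning money in order to spend it on exploration. Lunghi, Castiglioni and Marchesi (2025) trade regret against budget violation. Our financing step also resembles conservative bandits (Wu et al., 2016), where the fallback action is given. Here the difficulty is finding a profitable fallback.

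Finally, we refine a cell according to its width times its trade probability. This is the normalization of Bacchiocchi et al. (2026).

## 2 Preliminaries

There are $m$ buyers and $d-m$ sellers, with $1\le m\le d-1$. As in Bacchiocchi et al. (2026), we replace each buyer's price and value by one minus that quantity. Valuations $V_t\in[0,1]^d$ are i.i.d. across rounds and arbitrarily correlated across agents. The learner posts $x_t\in[0,1]^d$, observes $\mathbf 1\{V_t\preceq x_t\}$, and earns
$$Y_t=g(x_t)\mathbf 1\{V_t\preceq x_t\},\qquad g(x)=m-\sum_{i=1}^d x_i .$$
Here $\preceq$ is the coordinatewise order, and we omit their normalizing factor $1/d$. We call $g(x)$ the *margin*.

Let $F(x)=\Pr(V\preceq x)$ and $\mu(x)=g(x)F(x)$. The maximum $\mu^\star\in[0,d)$ is attained, since $\mu$ is upper semicontinuous on $\{g\ge0\}$. The regret is $\mathbb E\sum_{t\le T}\Delta(x_t)$, where $\Delta=\mu^\star-\mu$.

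Each marginal of $V$ has at most $K\in\mathbb N\cup\{\infty\}$ support points. The learner knows $K$ and $T\ge2$. Hidden constants depend only on $d$, and $\widetilde O$ also hides powers of $\log T$.

**Budget Constraints.** Fix $W\ge0$. An algorithm

- has *capital* $W$ if its cash $W+\sum_{s\le t}Y_s$ is never negative (for $W=0$, this is global budget balance);
- has *subsidy cap* $W$ if $\sum_t\max\{-Y_t,0\}\le W$ always;
- is *weakly budget balanced* if $g(x_t)\ge0$ always.

Writing $R_{\rm free}$ for the unconstrained minimax regret, the corresponding minimax regrets satisfy
$$R_{\rm free}(T,K)\le R_{\rm cap}(T,K,W)\le R_{\rm sub}(T,K,W)\le R_{\rm wbb}(T,K).$$
The last two entries of the table are $\Psi_{\rm cap}=\sigma_{\rm cap}^{-(d-2)}$ and $\Psi_{\rm sub}=\sigma_{\rm sub}^{-(d-2)}$, where
$$\sigma_{\rm cap}=\max\Big\{T^{-\frac1{d-1}},\Big(\frac WT\Big)^{\frac1d},\frac{\min\{W,1\}}K\Big\},\qquad
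\sigma_{\rm sub}=\max\Big\{T^{-\frac1{d-1}},\Big(\frac{W^d}{T^{d-1}}\Big)^{\frac1{d^2-2d+2}}\Big\}.$$

**Known Results.** We use three results from the literature.

**(F1)** (Bacchiocchi et al., 2026.) We have $R_{\rm free}(T,K)=O(\sqrt{K^dT}\log T)$. For $K\ge4$, we also have $R_{\rm free}(T,K)=\Omega(\min\{\sqrt{K^dT},T^{2/3}\})$.

Their lower bound uses the margin $1-\sum_ix_i/d$. It transfers to our market by scaling valuations into $[0,m/d]^d$, since clipping an action to that cube preserves its feedback and can only raise its margin.

**(F2)** (Castiglioni et al., 2026a.) With probability $1-\delta$, one can estimate $F$ within $\varepsilon$ on a uniform grid of mesh $\varepsilon$ in $\varepsilon^{-3}\log(1/(\varepsilon\delta))^{O(d)}$ rounds. Explore-then-commit gives $R_{\rm free}(T,\infty)=\widetilde O(T^{3/4})$.

**(F3)** (Huber, 2016.) For every $\kappa>1$, there is a procedure that turns flips of a coin of unknown bias $p\le1/(2\kappa)$ into one bit of bias exactly $\kappa p$. It uses at most $19\kappa$ flips in expectation.

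## 3 Why Does Budget Balance Hurt?

We begin with an informal example. Suppose that $V$ always equals an unknown point $v$ with $g(v)=\varepsilon$. If losses are allowed, a binary search on each coordinate finds $v$ quickly.

Otherwise, the first trade must come from an action with $x\succeq v$ and $g(x)\ge0$. On the break-even hyperplane $\{g=0\}$, these actions form a simplex of volume about $\varepsilon^{d-1}$. Hitting it takes about $\varepsilon^{-(d-1)}$ rounds, each with regret $\varepsilon$. The total is constant for $d=2$, but reaches $T^{(d-2)/(d-1)}$ in general.

Money speeds up the search, because an action with margin $-h$ covers volume about $h^{d-1}$. However, two kinds of valuations drain the budget. Those on the hyperplane collect subsidies and never yield a profit. Those with a large surplus may be too rare to matter for $\mu^\star$, yet they accept a great many of the loss-making actions. The algorithm must handle both kinds without seeing which one traded.

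## 4 Profit and the Break-Even Hyperplane

Consider closed dyadic cubes $A\subseteq[0,1]^d$, with side $h_A$, lower corner $\ell_A$ and upper corner $u_A$. Each has $2^d$ children. Both $g(u_A)$ and $g(\ell_A)=g(u_A)+dh_A$ are multiples of $h_A$.

Call $A$ a *border* cube if $g(u_A)\le0<g(\ell_A)$. The root $[0,1]^d$ is one. A border cube has $g(u_A)>-dh_A$, so fixing $d-1$ coordinates of $u_A$ leaves at most $d$ choices for the last. Hence there are at most $dh^{-(d-1)}$ border cubes of side $h$.

Call $A$ *safe* if $g(u_A)>0$ and its parent is a border cube. Safe cubes form a Whitney decomposition of the profitable actions:
$$h_A\le g(x)\le 2dh_A\qquad\text{for all $x$ in a safe cube }A.\tag{1}$$

For a guess $\theta$ of $\mu^\star$, define the normalized threshold
$$p_h=\frac{\theta}{2dh}.$$

**Lemma 4.1.** *If $\mu^\star>0$, some safe cube $A^\star$ contains an optimal action, and all its proper ancestors are border cubes. Let $h^\star$ be its side. If $\theta\le\mu^\star$, then $F(u_A)\ge p_{h^\star}$ for $A=A^\star$ and for all its ancestors.*

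Next we separate the two kinds of valuations from Section 3. Put $\lambda=600d^3$, and let $A$ be a safe or border cube of side $h$. A valuation $v\preceq u_A$ is *near* $A$ if $v_i>u_{A,i}-\lambda h$ for all $i$, and *far* from $A$ otherwise. The *hedges* of $A$ are those points $u_A-\lambda he_i$, for $1\le i\le d$, that lie in $[0,1]^d$.

**Lemma 4.2.** *Consider the safe and border cubes of side $h$.*

1. *Every hedge has margin at least $(\lambda-d)h$, and a valuation far from $A$ accepts some hedge of $A$.*
2. *A valuation is near at most $\lambda^d$ cubes.*
3. *Suppose that $\mu^\star\le24d\theta$. Then $\Pr(V\text{ is far from }A)\le p_h/12$ for every $A$. Moreover, for each $q\ge p_h$, at most $12\lambda^d/q$ cubes have $F(u_A)\ge q/6$.*

## 5 Algorithm Description

This section describes the search stage. Write $\sigma,\Psi$ for the quantities of the budget rule in force. We may assume $W\le\sqrt T$, since at $W=\sqrt T$ both values of $\Psi$ are already at most $\sqrt T$. For sufficiently large constants $C_1,C_2$, set
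$$L=\lceil C_1\log T\rceil,\qquad \eta=\frac{\sigma}{C_2L^2},\qquad \theta_0=\frac{\Psi+\sqrt T}{T}.$$

**Tests and Marks.** A *test* of $A$ is one posting of $u_A$. Given thresholds $q_h\ge p_h$, let $n_h=\lceil16L/q_h\rceil$. Within a pass, a cube of side $h$ is *heavy* if it has received $n_h$ tests and at least $7L$ of them produced a trade.

To exploit finite supports, the algorithm also *marks* pairs $(i,s)$, indicating that agent $i$ may have a support point just below $s$. A cube is marked if all its pairs $(i,u_{A,i})$ are. Marked cubes are refined without further tests. Thus we pay for $O(K)$ support values, rather than for all the grid points they generate. Far valuations create false marks, so marks are erased periodically.

> **Algorithm 1: Pass$(q,h_0,N)$.**
> Keep the root. For $h=\frac12,\frac14,\dots$, as long as $q_h\le1$:
>
> 1. The *candidates* are the safe and border children of the cubes kept at side $2h$.
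> 2. Test each safe candidate $n_h$ times, and add the heavy ones to the output.
> 3. If $h>h_0$, keep all border candidates.
> 4. If $h\le h_0$, perform a *sweep*, starting with no marks. While some border candidate $A$ is unmarked and has had fewer than $n_h$ tests:
>    - post each hedge of $A$ once, and then test $A$;
>    - if the test produces a trade, mark all $d$ pairs of $A$;
>    - after every $N$-th such trade, erase all marks.
>
>    Keep the border candidates that end the sweep marked or heavy.

**Choice of Parameters.** The procedure Search$(\theta)$ uses the first applicable row below and returns all cubes output by its passes.

| Case | Condition | Passes |
|---|---|---|
| (a) | $\sigma=T^{-1/(d-1)}$ | Pass$(p,0,1)$ |
| (b) | capital, $\sigma=(W/T)^{1/d}$ | Pass$(p,\eta,1)$ |
| (c) | capital, $\sigma=\min\{W,1\}/K$ | Pass$(p,\eta,2d\lambda K)$ |
| (d) | subsidy cap | Pass$(p,0,1)$ on sides $h\ge\eta$ only, then Pass$(q,\theta^{1/d},1)$ with $q_h=\max\{p_h,p_\eta\}$ |

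> **Algorithm 2: Scout.**
> For $\theta=\frac d2,\frac d4,\dots$, as long as $\theta\ge\theta_0$:
>
> 1. Run Search$(\theta)$.
> 2. If it outputs some cube $A$, set $x_0=u_A$, let $\mathcal H$ be the output of Search$(\theta/(12d))$, and return $(\theta,x_0,\mathcal H)$.
>
> If the loop ends, or if accepting the next action would ever violate the budget, *give up* and post $\mathbf 0$ in all remaining rounds.

Scout therefore always respects the budget. For $W=0$, case (a) applies and every posted action has positive margin.

## 6 Algorithm Guarantees

We first show that the tests are accurate. We then bound the time and money that Scout uses, and finally give the two reductions. The lemmas are proved in Appendix A.

**Clean Event.** For each pass and cube, count the tests that produce a trade. For each sweep, let $X_{\rm near}$ and $X_{\rm far}$ count the test trades with near and far valuations, and let $X_{\rm hedge}$ count the trades at hedges.

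For any of these counters $X$, let $\Lambda$ be the running sum of the conditional probabilities that a round increases $X$. Let $\mathcal E$ be the event that, for all counters and at all times,
$$\Lambda/2-L\le X\le2\Lambda+L.\tag{2}$$

**Lemma 6.1.** *The event $\mathcal E$ has probability at least $1-1/T$. On $\mathcal E$, every call Search$(\theta)$ has $\mu^\star\le24d\theta$, and if the loop of Scout ends then $\mu^\star<2\theta_0$. If Scout returns $(\theta,x_0,\mathcal H)$, then on $\mathcal E$*
$$\frac{\theta}{12d}\le\mu(x_0)\le\mu^\star<2\theta,\qquad A^\star\in\mathcal H,\qquad|\mathcal H|=O(1/\theta),\qquad\min_{A\in\mathcal H}h_A\ge\frac{\theta}{24d^2}.\tag{3}$$

**Bounding Time and Money.** Let $\tau\le T$ be the number of rounds before Scout returns, gives up, or reaches the horizon.

**Lemma 6.2.** *On $\mathcal E$, we have $\mu^\star\tau=\widetilde O(\Psi+\sqrt T)$.*

**Lemma 6.3.** *On $\mathcal E$, Scout never gives up because of the budget.*

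The expected regret of the first $\tau$ rounds is $\mathbb E[\mu^\star\tau-\sum_{t\le\tau}Y_t]\le\mathbb E[\mu^\star\tau]+W$. On $\mathcal E$, giving up costs at most $2\theta_0T$. The complement of $\mathcal E$ costs $O(1)$ in expectation. Consequently, the total regret is
$$\widetilde O(\Psi+\sqrt T)+\text{the expected regret after a return satisfying (3)}.\tag{4}$$

**Regret with Initial Capital.** An algorithm's expected losses never exceed its regret. A constant-factor approximation $x_0$ is therefore enough to pay for them.

**Theorem 6.4.** *For all $T,K,W$,*
$$R_{\rm cap}(T,K,W)\le(24d+1)\,R_{\rm free}(T,K)+\widetilde O(\Psi_{\rm cap}+\sqrt T).$$

*Proof.* Fix an unconstrained algorithm with regret at most $R=R_{\rm free}(T,K)+1$. After Scout returns, let this algorithm act whenever the cash is at least $d$, and post $x_0$ otherwise. Since $|g|\le d$ and $g(x_0)>0$, the cash stays nonnegative.

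Condition on a return satisfying (3). The unconstrained algorithm receives fresh valuations, so its rounds form a prefix of an ordinary run and have regret at most $R$. Let $D$ be the sum of $\max\{-Y_t,0\}$ over those rounds. Since $\max\{-\mu(x),0\}\le\Delta(x)$, we have $\mathbb ED\le R$.

Let $n_0$ be the number of financing rounds, in which $x_0$ is posted. Just after the last one, the cash is below $2d$. These rounds therefore earn at most $2d+D$ in total, which gives $\mu(x_0)\,\mathbb En_0\le2d+R$. Their regret is at most $\mu^\star\mathbb En_0\le24d(2d+R)$. Now apply (4). ∎

**Regret without Reinvestment.** If earnings cannot be spent, we turn each cube of $\mathcal H$ into a complete virtual market. Even the loss-making actions of that market are simulated by profitable real ones.

**Lemma 6.5.** *Assume (3). Let $A\in\mathcal H$, $\kappa_A=h_A/(4\theta)$ and $\mu_A^\star=\max_A\mu$. There are a known map $\pi:[0,1]^d\to A$ and an instance $\mathcal D_A$, with marginal supports of size at most $K+1$, such that:*

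1. *Under $\mathcal D_A$, each action $y\ne\mathbf 1$ trades with probability $\kappa_AF(\pi(y))$.*
2. *The gaps $\Delta_A$ of $\mathcal D_A$ satisfy $\mu_A^\star-\mu(\pi(y))\le8d\theta\,\Delta_A(y)$ for all $y$.*
3. *For every $y$, a bit of bias $\kappa_AF(\pi(y))$ can be generated by posting only $\pi(y)$. This takes at least $\lceil\kappa_A\rceil$ rounds, and $O(\kappa_A)$ rounds in expectation.*

**Theorem 6.6.** *Let $\rho\ge1$. Suppose that, for every horizon $n\le T$, some unconstrained algorithm has regret at most $\rho\sqrt n$ on marginal supports of size at most $K+1$. Then*
$$R_{\rm sub}(T,K,W)=\widetilde O\big(\rho\sqrt T+\Psi_{\rm sub}\big),\qquad R_{\rm wbb}(T,K)=\widetilde O\big(\rho\sqrt T+T^{\frac{d-2}{d-1}}\big).$$

*Proof.* Run Scout, with $W=0$ for the second claim. Afterwards, we post only actions in safe cubes, so the budget is respected. Condition on a return satisfying (3).

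We eliminate cubes of $\mathcal H$ in phases $n=1,2,4,\dots$. In phase $n$, for each surviving cube $A$, simulate $L$ independent runs of the horizon-$n$ algorithm on $\mathcal D_A$. When a run asks for $y_s$, generate the bit $\xi_s$ of Lemma 6.5. Report $\xi_s$ to the run, or report $1$ if $y_s=\mathbf 1$. The *score* of the run is
$$\frac1n\sum_{s=1}^n\frac{g(\pi(y_s))\,\xi_s}{\kappa_A}.$$
Let $\widehat\mu_A$ be the largest of the $L$ scores, and put $\beta_n=8d\theta(2\rho+\sqrt L)/\sqrt n$. Eliminate $A$ if $\widehat\mu_A<\max_{A'}\widehat\mu_{A'}-2\beta_n$.

*Accuracy.* By (1), each summand of a score lies in $[0,8d\theta]$, and its conditional mean is $\mu(\pi(y_s))\le\mu_A^\star$. By Azuma–Hoeffding, the score is within $8d\theta\sqrt{L/n}$ of the average of these means, except with probability $2e^{-2L}$. By Markov's inequality, each run has $\sum_s\Delta_A(y_s)\le2\rho\sqrt n$ with probability at least $1/2$.

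Lemma 6.5(2) then gives $|\widehat\mu_A-\mu^\star_A|\le\beta_n$, except with probability $2Le^{-2L}+2^{-L}$. For large $C_1$, all estimates in phases $n\le T$ are accurate with probability at least $1-1/T$. Rounds after an inaccurate phase therefore cost $O(1)$ in expectation.

*Regret of a phase.* Consider a phase $n$ that starts by round $T$ and follows only accurate phases. We charge it in full, even if it would end after $T$. The cube $A^\star$ has survived, so every survivor has $\mu^\star-\mu_A^\star\le4\beta_{n/2}\le6\beta_n$. For $n=1$, the same final bound follows from $\mu^\star<2\theta$.

Let $\omega$ be the sum of the survivors' sides. By Lemma 6.5, the conditional expected regret of the phase is at most
$$\sum_AL\cdot O(\kappa_A)\big(6n\beta_n+8d\theta\rho\sqrt n\big)=\widetilde O(\rho\,\omega\sqrt n).$$

It remains to show that $\omega\sqrt n=O(\sqrt T)$. By (3), $\omega=O(1/\theta)$. This settles $n=1$, since $\theta\ge\theta_0\ge T^{-1/2}$. For $n\ge2$, the previous phase lasted at least $\frac{nL}2\max\{1,\frac{\omega}{4\theta}\}$ rounds and ended before round $T$. Hence $n\le T$ and $n\omega=O(\theta T)$, so $n\omega^2=O(T)$.

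Summing over the $O(\log T)$ phases and applying (4) completes the proof. ∎

## 7 Tight Lower Bounds

The added terms in Theorems 6.4 and 6.6 cannot be improved beyond logarithmic factors.

**Theorem 7.1.** *For all $T$, $K\ge1$ and $W\ge0$, we have $R_{\rm cap}(T,K,W)=\Omega(\Psi_{\rm cap})$.*

**Theorem 7.2.** *For all $T$ and $W\ge0$, we have $R_{\rm sub}(T,\infty,W)=\Omega(\Psi_{\rm sub})$.*

Both bounds hold even if the budget constraint is imposed only in expectation at round $T$. The proofs are in Appendix B, and we outline the constructions here.

For Theorem 7.1, we scatter $k$ equally likely valuations on the break-even hyperplane and give one of them a surplus $\varepsilon$. Until it trades, that valuation looks like the others. If $k\varepsilon\gg W$, the learner cannot afford to find a constant fraction of them by losing money, so it must use the slow search of Section 3.

For Theorem 7.2, the decoys have a larger surplus than the hidden valuation, but they are spread too thinly to be profitable. They make loss-making actions more expensive, and under a subsidy cap the revenue they offer cannot offset that cost.

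**Corollary 7.3.**

1. *For $K\ge4$ and all $W$, we have $R_{\rm cap}(T,K,W)=\widetilde\Theta(R_{\rm free}(T,K)+\Psi_{\rm cap})$.*
2. *Under weak or global budget balance, the minimax regret is $\widetilde\Theta(\sqrt{K^dT}+T^{(d-2)/(d-1)})$ for $4\le K\le T^{1/(3d)}$. For $d\ge5$, it is $\widetilde\Theta(T^{(d-2)/(d-1)})$ for every $1\le K\le\infty$.*
3. *For all $d$ and finite $K$, we have $R_{\rm cap}(T,K,1)=\widetilde O(\sqrt{K^dT})$.*
4. *We have $R_{\rm cap}(T,\infty,1)=\widetilde\Theta(T^{1-2/d})$ for $d\ge8$, and $R_{\rm sub}(T,\infty,1)=\widetilde\Theta(T^{1-d/(d^2-2d+2)})$ for $d\ge6$.*

*Proof.* Combine the four theorems with (F1) and (F2). For $K\ge4$, (F1) absorbs the term $\sqrt T$ of Theorem 6.4. In Theorem 6.6, take $\rho=\widetilde O(\min\{K^{d/2},T^{1/4}\})$. For item 3, note that $\Psi_{\rm cap}\le\min\{K,T^{1/d}\}^{d}\le\sqrt{K^dT}$. The conditions on $d$ in items 2 and 4 make the stated exponents at least $3/4$. ∎

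## Appendix A. Omitted Proofs

**Proof of Lemma 4.1.** An optimal action $x^\star$ has $g(x^\star)>0$. Take a nested sequence of dyadic cubes containing it, starting from the root. Each has $g(\ell_A)>0$, and eventually $g(u_A)>0$. Let $A^\star$ be the first cube with $g(u_A)>0$, so that all earlier ones are border cubes. By (1), $\mu^\star\le2dh^\star F(u_{A^\star})$. The bound for the ancestors follows from the monotonicity of $F$. ∎

**Proof of Lemma 4.2.** A hedge has margin $g(u_A)+\lambda h\ge(\lambda-d)h$. If $v$ is far from $A$, then $0\le v_i\le u_{A,i}-\lambda h$ for some $i$. The $i$-th hedge then exists, and $v$ accepts it.

If $v$ is near $A$, each $u_{A,i}$ is one of the $\lambda$ multiples of $h$ in $[v_i,v_i+\lambda h)$. This proves item 2.

Each hedge has expected profit at most $\mu^\star$, so item 1 gives
$$\Pr(V\text{ is far from }A)\le\frac{d\mu^\star}{(\lambda-d)h}\le\frac{24d^2\theta}{576d^3h}=\frac{p_h}{12}.$$
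A cube with $F(u_A)\ge q/6$ thus has $\Pr(V\text{ is near }A)\ge q/12$. By item 2, these probabilities sum to at most $\lambda^d$. ∎

**Proof of Lemma 6.1.** A bit $\xi$ of bias $b$ satisfies $\mathbb Ee^{\xi}\le e^{2b}$ and $\mathbb Ee^{-\xi}\le e^{-b/2}$. Hence $e^{X-2\Lambda}$ and $e^{\Lambda/2-X}$ are supermartingales. By Ville's inequality, a given counter violates (2) with probability at most $2e^{-L}$.

There are $O(\log T)$ possible guesses, and every side used is $\Omega(T^{-1/2})$. So there are $O(T^{d/2}\log T)$ possible counters, and a union bound gives the first claim.

Assume $\mathcal E$. Since $16L\le n_hq_h\le17L$, inequality (2) shows that, for a fully tested cube,
$$F(u_A)\ge q_h\ \Longrightarrow\ A\text{ is heavy}\ \Longrightarrow\ F(u_A)\ge q_h/6.\tag{5}$$

We claim that a completed Search$(\theta)$ outputs $A^\star$ whenever $\theta\le\mu^\star$. Some pass has $q_h\le p_{h^\star}$ for all $h\ge h^\star$ and is allowed to reach side $h^\star$. In case (d), this is the first pass if $h^\star\ge\eta$, and the second otherwise. By Lemma 4.1, $p_{h^\star}\le1$, so the pass does reach that side. Each ancestor of $A^\star$ is kept without a sweep, or ends its sweep marked, or is fully tested. In the last case it is heavy, by Lemma 4.1 and (5). Likewise $A^\star$ is heavy, which proves the claim.

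An empty search therefore certifies $\mu^\star<\theta$. Since $\mu^\star<d$, every guess in the loop satisfies $\mu^\star<2\theta$, and so does the first guess below $\theta_0$. The additional guess is smaller than the current one by a factor $12d$, so every call has $\mu^\star\le24d\theta$.

By (1) and (5), an output cube has $\mu(u_A)\ge hp_h/6=\theta/(12d)$. The additional guess is thus at most $\mu^\star$, and $A^\star\in\mathcal H$. By (5) and Lemma 4.2(3), $\mathcal H$ has $O(h/\theta)$ cubes of side $h$, and hence $O(1/\theta)$ in total. The lower bound on their sides follows from the stopping rule $q_h\le1$. ∎

**Proof of Lemma 6.2.** Every pass that posts an action has $h_0<1$. For the second pass of case (d), this holds because $p_\eta\le1$ forces $\theta\le2d\eta$.

Let $c_h$ be the number of candidates of side $h$ in a pass. A sweep ends with at most $N-1$ marks per coordinate, and hence with at most $d(N-1)^{d-1}$ marked border cubes. Heavy cubes are counted by (5) and Lemma 4.2(3). Using $q_h\le2q_{2h}$, we get
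$$c_h=\begin{cases}O(h^{-(d-1)})&\text{if }2h>h_0,\\ O\big(1/q_h+(N-1)^{d-1}\big)&\text{if }2h\le h_0.\end{cases}\tag{6}$$

Side $h$ takes $O(Lc_h/q_h)$ rounds, and $\mu^\star/q_h=O(\theta/p_h)=O(h)$. There are $O(\log T)$ passes, each with $O(\log T)$ sides. It therefore suffices to show that $hc_h=\widetilde O(\Psi+\sqrt T)$. Note that $1/\theta=O(\sqrt T)$ for every guess.

- Suppose $2h\le h_0$. Then $1/q_h=O(1/\theta)$. The term with $N$ appears only in case (c), where $h\le\sigma$ and $K\le1/\sigma$, so that $hK^{d-1}\le\Psi$.
- Suppose $2h>h_0$ in the second pass of case (d). Then $c_h=O(h^{-d})=O(1/\theta)$.
- Suppose $2h>h_0$ in any other pass. Then $h=\Omega(\eta)$. In case (a), this holds because $h\ge\theta/(2d)=\Omega(\theta_0)$ and $\theta_0\ge\Psi/T=\sigma$. Hence $hc_h=O(\eta^{-(d-2)})=\widetilde O(\Psi)$. ∎

**Proof of Lemma 6.3.** Only tests in sweeps lose money, and at side $h$ each loses less than $dh$. Case (a) has no sweeps. In the other cases, define the *cost* of a sweep as $dh$ plus the largest amount that it has charged to the budget at any time. It suffices to show that the costs sum to at most $W$.

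Hedges precede tests. By Lemma 4.2(1), the running sum $\Lambda$ of $X_{\rm hedge}$ is thus always at least that of $X_{\rm far}$. So (2) gives $X_{\rm far}\le4X_{\rm hedge}+5L$. Since $\lambda-d\ge8d$, the net loss of a sweep is at all times at most
$$dh(X_{\rm near}+X_{\rm far})-8dhX_{\rm hedge}\le dh\,(X_{\rm near}-X_{\rm far}+10L).\tag{7}$$
Below we use $1/\theta_0\le\sigma^{d-2}T$, and that sides and guesses decrease geometrically.

*Case (b).* By (2) and Lemma 4.2(2), $X_{\rm near}\le2\lambda^dn_h+L=O(Lh/\theta)$. By (7), the sweep costs $O(Lh^2/\theta)$. Summing over $h\le\eta$ and over the guesses gives
$$O(L\eta^2\sigma^{d-2}T)=O\big(LW\eta^2/\sigma^2\big).$$

*Case (c).* Call a pair $(i,s)$ *genuine* if $s$ is a multiple of $h$ and agent $i$ has a support point in $(s-\lambda h,s]$. There are at most $d\lambda K=N/2$ genuine pairs. Only unmarked cubes are tested, so every near trade marks a genuine pair that was unmarked.

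Thus at most $N/2$ of the test trades between consecutive erasures are near. Each completed block of $N$ test trades contributes at most zero to $X_{\rm near}-X_{\rm far}$, and the current block contributes at most $N/2$. By (7), the sweep costs $O(h(K+L))$. Since $K\le W/\sigma$, the total over all sweeps is
$$O(L^2\eta K)=O(L^2W\eta/\sigma).$$

*Case (d).* Here earnings cannot offset losses. By (6) and $h_0=\theta^{1/d}$, every sweep has $c_hp_h=O(1)$. Lemma 4.2 and (2) give
$$X_{\rm near}+X_{\rm far}\le2n_h(\lambda^d+c_hp_h/12)+2L=O(L/p_\eta).$$
The sweep therefore costs $O(hL\eta/\theta)$. Summing over $h\le\theta^{1/d}$ and over the guesses gives
$$O\big(L\eta\,(\sigma^{d-2}T)^{(d-1)/d}\big)=O(LW\eta/\sigma),$$
where we used $\sigma^{d^2-2d+2}T^{d-1}=W^d$.

In each case the total is $O(W/C_2)$, with a constant independent of $C_2$. It is at most $W$ for large $C_2$. ∎

**Proof of Lemma 6.5.** Write $h=h_A$, $\kappa=\kappa_A$ and $\gamma=g(\ell_A)\in(dh,2dh]$. Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum, and define
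$$\phi(y)=\ell_A+\frac\gamma my,\qquad\pi(y)=\phi(y)\wedge u_A .$$
Then $g(\phi(y))=(\gamma/m)g(y)$ and $\phi^{-1}(A)\subset[0,1)^d$. By (1) and (3), $F(u_A)\le\mu^\star/h\le1/(2\kappa)$.

Define $\mathcal D_A$ as follows. With probability $\kappa F(u_A)$, draw $V$ conditioned on $V\preceq u_A$ and output $\phi^{-1}(V\vee\ell_A)$. Otherwise, output $\mathbf 1$. Each marginal has at most $K+1$ support points, and item 1 holds by construction.

The virtual expected profit of $y$ is at most $(\kappa m/\gamma)\,\mu(\pi(y))$. For $y\ne\mathbf 1$, this follows from item 1 and $g(\phi(y))\le g(\pi(y))$. For $y=\mathbf 1$, the virtual profit is negative. Equality holds whenever $\phi(y)\in A$, so the virtual optimum is $(\kappa m/\gamma)\mu_A^\star$. Item 2 follows, because $\gamma/(\kappa m)\le8d\theta$.

For item 3, use (F3) if $\kappa>1$. Otherwise, multiply one observation by an independent bit of bias $\kappa$. In both cases, add $\lceil\kappa\rceil$ idle postings of $\pi(y)$. The expected duration is $O(\kappa+1)$, which is $O(\kappa)$ because (3) gives $\kappa\ge1/(96d^2)$. ∎

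## Appendix B. Proofs of Theorems 7.1 and 7.2

Both constructions use the same lattice. For an integer $M\ge1$, let $\varepsilon=1/(2d^2M)$ and $I=\{1,\dots,M\}^{d-1}$. For $a\in I$, put
$$z(a)=\frac md\mathbf 1+\varepsilon\Big(a_1,\dots,a_{d-1},-\sum_{i<d}a_i\Big),\qquad z'(a)=z(a)-\varepsilon e_d.$$
These points lie in $[0,1]^d$, with $g(z(a))=0$ and $g(z'(a))=\varepsilon$. For an action $x$, define
$$P(x)=\{a\in I:z(a)\preceq x\}\ \subseteq\ P'(x)=\{a\in I:z'(a)\preceq x\}.$$
If $a\in P'(x)$, the coordinates of $x-z'(a)$ are nonnegative and sum to $\varepsilon-g(x)$. With $\delta(x)=\max\{-g(x),0\}$, this gives
$$|P'(x)|\le(2+\delta(x)/\varepsilon)^{d-1}.\tag{8}$$

We also use the following consequence of Cauchy–Schwarz. If $\nu$ is binomial with mean at least $1$, then $\mathbb E\nu^2\le2(\mathbb E\nu)^2$. Hence, for any event $H$,
$$\Pr(H)\le1/8\ \Longrightarrow\ \mathbb E[\nu\mathbf 1_H]\le\mathbb E\nu/2.\tag{9}$$

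### B.1 Proof of Theorem 7.1

Let $\sigma=\sigma_{\rm cap}$ and $c=1/(48(d+1)^d)$. If $\sigma>c^2$, then $\Psi_{\rm cap}=O(1)$. The claim then holds because any first action has gap at least $1/2$ under one of the instances $V\equiv\mathbf 0$ and $V\equiv e_1/2$. So assume $\sigma\le c^2$, and set
$$M=\lfloor c/\sigma\rfloor\ge1/c,\qquad k=\max\{1,\lceil W/\sigma\rceil\},\qquad T'=k\lfloor cM^{d-1}\rfloor\ge k.$$
By the definition of $\sigma$, we have $T'\le c(1+W/\sigma)\sigma^{-(d-1)}\le2cT\le T$.

**Instances.** Draw $a^1,\dots,a^k$ independently and uniformly from $I$. Give each round an independent uniform label $j\in\{1,\dots,k\}$. We couple three runs of length $T'$, using the same labels and the same internal randomness.

- In the *reference* run, label $j$ has valuation $z(a^j)$.
- The *perturbed* run is the same, except that label $1$ has valuation $z'(a^1)$.
- The *silent* run is the same, except that label $1$ never trades. The algorithm is extended arbitrarily to histories of probability zero.

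For fixed $a^1,\dots,a^k$, the first two runs come from instances with marginal supports of size at most $\min\{k,dM\}$. This is at most $K$: if $W\le1$ then $k\le K$, and if $W>1$ then $dM\le1/\sigma\le K$.

**Cheap and Costly Actions.** Call $x$ *cheap* if $\delta(x)\le(d-1)\varepsilon$, and *costly* otherwise. Consider the actions that the silent run posts in rounds with label $1$, and let $\nu$ be their number. Taking unions over these actions, define
$$Q=\bigcup_{x\text{ cheap}}P'(x),\qquad U=\bigcup_{x\text{ costly}}P(x),\qquad U'=\bigcup_{x\text{ costly}}P'(x).$$
All three sets are independent of $a^1$. By (8) and $\mathbb E\nu=T'/k\le c|I|$,
$$\Pr(a^1\in Q)\le\zeta:=c(d+1)^{d-1}.$$

Let $x$ be costly and $a\in P'(x)$. The coordinates of $x-z'(a)$ sum to more than $d\varepsilon$, so $z'(a)+\varepsilon e_i\preceq x$ for some $i$. If $i=d$, this says that $a\in P(x)$. If $i<d$, then either $a_i=M$ or $a+e_i\in P(x)$. Therefore
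$$|U'|\le d|U|+dM^{d-2}.\tag{10}$$

**Using the Budget.** No trade in the reference run is profitable, so its total expected loss is at most $W$. By symmetry, the expected loss in rounds with label $1$ is at most $W/k$.

The reference run agrees with the silent run until its first trade with label $1$. If $a^1\in U\setminus Q$, that trade does occur, and it occurs at a costly action, losing more than $\varepsilon$. Hence
$$\Pr(a^1\in U)\le\zeta+\frac{W}{k\varepsilon}.$$
Let $H$ be the event $a^1\in Q\cup U'$. Since $a^1$ is uniform and independent of these sets, (10) gives
$$\Pr(H)\le(d+1)\zeta+\frac{dW}{k\varepsilon}+\frac dM\le\frac1{48}+2d^3c+dc\le\frac18.$$

**Regret.** Outside $H$, the perturbed run equals the silent run and earns at most $0$. On $H$, it earns at most $\varepsilon\nu$. By (9), its expected profit is at most $\varepsilon T'/(2k)$. On the other hand, every perturbed instance has $\mu^\star\ge\varepsilon/k$.

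Gaps after round $T'$ are nonnegative, so some perturbed instance has regret at least
$$\frac{\varepsilon T'}{2k}=\Omega(M^{d-2})=\Omega(\Psi_{\rm cap}).\qquad∎$$

### B.2 Proof of Theorem 7.2

Let $\sigma=\sigma_{\rm sub}$. For a small constant $c'\in(0,1)$ chosen below, set
$$M=\lfloor c'/\sigma\rfloor,\qquad w=\frac{M^{d-1}}{16\cdot3^{d-1}T},\qquad r=\Big\lfloor\frac{(wM^{d-1}/4)^{1/d}}{2d^2}\Big\rfloor.$$
Since $M^{d-1}\le T$, we have $w\le1/2$ and $r\le M$. If $r=0$, then $M^{2(d-1)}=O(T)$, so $\Psi_{\rm sub}=O(\sqrt T)$ and (F1) proves the claim. So assume $r\ge1$. Then $wT\ge wM^{d-1}\ge1$.

**Instances.** For $b\in I$, let $z''(b)=z(b)-dr\varepsilon\mathbf 1\in[0,1]^d$, and put $P''(x)=\{b\in I:z''(b)\preceq x\}$.

Each round is independently *special* with probability $w$. In the other rounds, the valuation is a decoy $z''(b)$ for a fresh uniform $b\in I$. In special rounds, the valuation is $\mathbf 1$ in the reference instance and $z'(a)$ in the perturbed instance, where $a\in I$ is drawn uniformly once. We couple the two runs.

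**Decoys Yield Little Profit.** We have $g(z''(b))=d^2r\varepsilon$. If a decoy accepts an action $x$ with $g(x)\ge0$, then $g(x)\le d^2r\varepsilon$ and $|P''(x)|\le(d^2r+1)^{d-1}$. So the expected profit from decoys in any round is at most
$$\varepsilon(2d^2r)^d/M^{d-1}\le w\varepsilon/4.\tag{11}$$

**Decoys Make Searching Expensive.** If $a'\in P'(x)$ and $\|b-a'\|_\infty\le r$, then $z''(b)\preceq z'(a')\preceq x$. Whenever $P'(x)$ is nonempty, it follows that
$$|P''(x)|\ge\max\{|P'(x)|,r^{d-1}\}\ge r\,|P'(x)|^{\frac{d-2}{d-1}}.$$
Together with (8), this gives $|P'(x)|\le(2+\delta(x)/\varepsilon)|P''(x)|/r$. Using this bound when $\delta(x)>\varepsilon$, and (8) otherwise, we obtain
$$|P'(x)|\le3^{d-1}+\frac{3\,\delta(x)\,|P''(x)|}{r\varepsilon}.\tag{12}$$

Let $x_t$ be the actions of the reference run. Since $1-w\ge1/2$, the subsidy cap implies $\mathbb E\sum_t\delta(x_t)|P''(x_t)|\le2W|I|$.

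Let $H$ be the event that $a\in P'(x_t)$ in some special round. The reference run is independent of $a$, and whether round $t$ is special is independent of $x_t$. So (12) yields
$$\Pr(H)\le\frac w{|I|}\,\mathbb E\sum_t|P'(x_t)|\le\frac1{16}+\frac{6wW}{r\varepsilon}=\frac1{16}+O\big((w^{d-1}W^dM)^{1/d}\big),$$
with a constant independent of $c'$. Moreover,
$$w^{d-1}W^dM\le M^{d^2-2d+2}\,\frac{W^d}{T^{d-1}}\le(M\sigma)^{d^2-2d+2}\le c'.$$
Choose $c'$ small enough that $\Pr(H)\le1/8$.

**Regret.** Outside $H$, the two runs coincide and no special round produces a trade. By (9), the perturbed run earns at most $w\varepsilon T/2$ in expectation from special rounds. By (11), it earns at most $w\varepsilon T/4$ from the others. Since $\mu^\star\ge w\varepsilon$, some choice of $a$ gives regret at least
$$w\varepsilon T/4=\Omega(M^{d-2})=\Omega(\Psi_{\rm sub}).\qquad∎$$
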